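# Exact Almost Sure Asymptotics of Kernel Intensity Estimation for Replicated Spatial Point Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integrated square error (ISE) of the kernel intensity estimator based on $n$ independent copies of a simple point process is studied on interior regions. The intensity is only assumed to be locally square integrable. For bounded, compactly supported kernels of bounded variation and regular bandwidths that do not oversmooth, two series conditions are shown to be necessary and sufficient for the ISE to be almost surely equivalent, on every such region, to the usual bias–variance expression. The equivalence is then uniform over a range of bandwidths. For a $C^2$ intensity, a kernel with zero first moments and a bandwidth proportional to $n^{-1/(d+4)}$, the best possible moment condition on the local number of points $M$ is $\mathsf EM^2<\infty$ when $d\ge4$, and $\mathsf EM^2\ln\ln (M+16)<\infty$ when $d\le3$.

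**Keywords:** kernel estimator; intensity function; replicated spatial point patterns; integrated square error; strong law

**2020 Mathematics Subject Classification:** 62M30; 62G20; 60F15

## §1. Introduction

In neuroanatomy and other laboratory sciences, a spatial point process is often observed on many independent specimens [1]. Its intensity $\lambda$ can then be estimated by averaging the kernel estimator of Diggle [2] over the specimens. The replicates are independent, but the points within one replicate may be numerous and strongly dependent.

Zhao and Zhou [3] expanded the mean integrated square error (MISE) of this estimator and proved that, on interior regions,
$$\mathrm{ISE}=O\Big(\frac{\ln n}{nh^d}+h^4\Big)\quad\text{a.s.}$$
They assumed that $\lambda$ is $C^2$, that the second-order intensity $\lambda_2$ is $C^1$, and that the number of points is bounded by a constant. The last assumption excludes Poisson processes, and the resulting rate $(\ln n/n)^{4/(d+4)}$ is slower than that of the MISE. Van Lieshout [4] obtained pointwise expansions, in mean square and in probability, when the pair correlation function is bounded.

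More is known when the points do not interact. For density estimation, almost sure equivalence of ISE and MISE, uniformly in the bandwidth, goes back to Stone [5] and Marron and Härdle [6]. Giné and Mason [7] found the finer law of the iterated logarithm for their difference in dimension one. Brooks and Marron [8] treated bandwidth selection for Poisson intensities on the line. These results do not cover dependent clusters of unbounded size.

The purpose of this paper is to characterize the point processes for which the ISE almost surely follows the classical bias–variance formula. Under conditions on the kernel and bandwidth given in Section 2, the formula holds on all interior regions if and only if two series converge. The first rules out the dominance of a single replicate. The second controls the accumulation of many moderately large clusters at the same places. In the smooth case this removes the logarithm and the boundedness assumption from [3] and gives the exact constant. It also shows that the MISE can mislead in both directions. The formula can hold when the MISE is infinite, while for $d\le3$ the MISE can have its usual expansion although $\limsup \mathrm{ISE}/\mathrm{MISE}=\infty$ a.s.

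The form of the two series is taken from the characterization of iterated logarithm behaviour in Banach spaces by Einmahl and Li [9]. We also use their inequality and their device of discarding indices with small variance. Their theorem concerns copies of one fixed vector and normalizations of larger order than $\sqrt n$. Here the summands change with the bandwidth, the normalization is $\sqrt n$, and the norm has a nonzero limit. Approximation by simpler summands, used in our sufficiency proof, is a classical method in that subject [10]. For the weighted uniform error of density estimators, conditions in a similar spirit appear in [11].

Section 2 states the main results. Section 3 deals with data-driven bandwidths, and Section 4 gives examples. The proofs are in Section 5, and Section 6 concludes.

## §2. The Estimator and Its Asymptotic Properties

Let $N,N_1,N_2,\ldots$ be i.i.d. point processes on an open set $D\subset R^d$. With $k_h(s)=h^{-d}k(s/h)$, the estimator is
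$$\widehat\lambda_{nh}(s)=\frac1n\sum_{i=1}^n\sum_{x\in N_i}k_h(s-x).$$
We write $B(s,h)$ for the closed ball, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(R^d)$, and $\|f\|_W=\|f1_W\|$. The assumptions are as follows.

- **(A1)** $N$ is simple, and its intensity $\lambda$ is locally square integrable and not a.e. zero.
- **(A2)** $k$ is bounded and measurable, $\int k=1$, and $k$ vanishes outside $B(0,r)$ for some $r\ge1$.
- **(A3)** $h_n>0$ is nonincreasing, $nh_n^d$ is nondecreasing, and $h_n\ln^2n\to0$.
- **(A4)** $k$ has bounded variation: $\int|k(x+u)-k(x)|\mathrm dx\le C|u|$ for all $u$.

The kernel may take negative values. The uniform and Epanechnikov kernels satisfy (A2) and (A4).

A *region* is a Borel set $W$ with compact closure in $D$ and $\int_W\lambda>0$. On a region, the usual edge correction equals one for small $h$. Put $b_h=k_h*\lambda-\lambda$, $V_W=\|k\|^2\int_W\lambda$, and
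$$\mathrm{ISE}_n(h)=\|\widehat\lambda_{nh}-\lambda\|_W^2,\qquad R_n(h)=\|b_h\|_W^2+\frac{V_W}{nh^d}.$$
If the counts in compact sets have finite second moments, then $\mathrm{MISE}_n(h)/R_n(h)\to1$ as $h\to0$; see the remark after (12). The quantity $R_n(h)$ is finite without this assumption.

For compact $K\subset D$, let $Q_K(h)$ be the number of ordered pairs $(x,y)$ of points of $N\cap K$ with $|x-y|\le h$, including the pairs with $x=y$. Put $a_j=h_{2^j}$ and
$$\sigma_j^2(K)=\sup_{\|g\|\le1}a_j^{-d}\,\mathsf E\Big[\Big(\int g(s)N(K\cap B(s,a_j))\mathrm ds\Big)^2;\ Q_K(a_j)\le2^j\Big].$$
This is the largest eigenvalue of the truncated second moment operator of the normalized local counts. With $\exp(-\varepsilon/0)=0$, consider the following conditions, none of which involves the kernel.

- **(C1)** $\sum_n\mathsf P[Q_K(h_n)>n]<\infty$ for every compact $K\subset D$.
- **(C2)** $\sum_j\exp[-\varepsilon/\sigma_j^2(K)]<\infty$ for every compact $K\subset D$ and every $\varepsilon>0$.
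- **(C2′)** For every compact $K\subset D$, the series in (C2) converges for some $\varepsilon>0$.

**Theorem 1** Assume (A1)–(A3).

(i) If (A4), (C1) and (C2) hold, then for every region and every $L\ge2$,
$$\sup_{n^{-L}\le h\le Lh_n}\Big|\frac{\mathrm{ISE}_n(h)}{R_n(h)}-1\Big|\to0\quad\text{a.s.}\tag{1}$$
If (C2) is weakened to (C2′), the supremum is $O(1)$ a.s.

(ii) Conversely, assume that $h_n$ does not oversmooth, that is,
$$nh_n^d\|b_{h_n}\|_W^2=O(1)\quad\text{for every region }W.\tag{2}$$
If (C1) or (C2) fails, then $\limsup_n\mathrm{ISE}_n(h_n)/R_n(h_n)>1$ a.s. on some region. If (C1) or (C2′) fails, this upper limit is a.s. infinite on some region.

(iii) If (C1) holds and $\sigma_j(K)=O(1/j)$ for every compact $K\subset D$, then, without (A4), $\mathrm{ISE}_n(h_n')/R_n(h_n')\to1$ a.s. for every region and every deterministic sequence $0<h_n'=O(h_n)$. Both hypotheses hold if $\lambda$ is locally bounded and $\lambda_2$ exists and is locally square integrable.

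Thus, under (A1)–(A4) and (2), the conditions (C1) and (C2) are necessary and sufficient for $\mathrm{ISE}_n(h_n)\sim R_n(h_n)$ a.s. on all regions. Likewise, (C1) and (C2′) are necessary and sufficient for $\mathrm{ISE}_n(h_n)=O(R_n(h_n))$ a.s. on all regions.

Part (iii) contains the setting of [3], with the smoothness assumptions read on a neighbourhood of the region. Taking $h_n=\ln^{-3}(n+e^{3d})$ covers every deterministic bandwidth sequence that is $O(\ln^{-3}n)$.

For the smooth case, put
$$B_W=\frac14\int_W\Big[\int k(x)x^{\mathsf T}\nabla^2\lambda(s)x\,\mathrm dx\Big]^2\mathrm ds,\qquad
\varphi(x)=\begin{cases}x^2\ln\ln(x+16),&d\le3,\\x^2,&d\ge4.\end{cases}$$

**Theorem 2** Assume (A1), (A2), (A4), $\lambda\in C^2(D)$ and $\int xk(x)\mathrm dx=0$. Let $h_n=c_0n^{-1/(d+4)}$ with $c_0>0$. Then
$$n^{4/(d+4)}\mathrm{ISE}_n(h_n)\to c_0^4B_W+c_0^{-d}V_W\quad\text{a.s. for every region }W\tag{3}$$
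if and only if (C1) and (C2) hold. Moreover:

(i) If $\mathsf E\varphi(N(K))<\infty$ for every compact $K\subset D$, then (3) holds.

(ii) Let $\psi\ge0$ be a function on the nonnegative integers with $\psi=o(\varphi)$ at infinity. There is a simple process with the same intensity $\lambda$ such that $\mathsf E\psi(N(K))<\infty$ for every compact $K\subset D$, but $\limsup_n n^{4/(d+4)}\mathrm{ISE}_n(h_n)=\infty$ a.s. on some region.

(iii) For (3) it is necessary that $\mathsf EN(K)^{(d+4)/(d+2)}<\infty$ for every compact $K\subset D$. For mixed Poisson processes this is also sufficient.

## §3. Bandwidth Selection

Since (1) is uniform, it applies to bandwidths computed from the same data.

**Corollary 3** In the setting of Theorem 2, assume (C1) and (C2), and fix a region $W$. If $\widehat h_n$ is any random bandwidth with $n^{1/(d+4)}\widehat h_n\to c\in(0,\infty)$ a.s., then
$$n^{4/(d+4)}\mathrm{ISE}_n(\widehat h_n)\to c^4B_W+c^{-d}V_W\quad\text{a.s.}$$
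Suppose also that $B_W>0$, and let $c_*=[dV_W/(4B_W)]^{1/(d+4)}$ and $L>\max(2,c_*/c_0)$. Then every minimizer of $\mathrm{ISE}_n$ over $[n^{-L},Lh_n]$ is a.s. equivalent to $c_*n^{-1/(d+4)}$.

Hence a plug-in rule based on strongly consistent estimates of $B_W$ and $V_W$ is asymptotically as good as the best bandwidth in this range for the observed sample.

## §4. Examples

**Poisson and Neyman–Scott processes.** The processes simulated in [3] have unbounded counts, so the almost sure result of that paper does not apply to them. They have bounded $\lambda$ and $\lambda_2$, and therefore satisfy (C1) and (C2) by Theorem 1(iii).

**Mixed Poisson processes.** Let $\Theta\ge0$ have mean one and, given $\Theta$, let $N$ be Poisson with intensity $\Theta\lambda$. In the setting of Theorem 2 with $d=2$, the limit (3) holds exactly when $\mathsf E\Theta^{3/2}<\infty$. By contrast, the MISE is infinite for small $h$ whenever $\mathsf E\Theta^2=\infty$.

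**Rare large clusters.** The following processes will prove Theorem 2(ii). Replacing $\psi$ by its running maximum, we may assume that it is nondecreasing. Choose $K=B(x_0,2\rho)\subset D$ on which $\lambda\ge\lambda_0>0$. Take integers $m_\ell\uparrow\infty$ and put $p_\ell=\ell/\varphi(m_\ell)$. With probability $p_\ell$, the process $N^\circ$ is a cluster of type $\ell$, and with the remaining probability it is empty. A cluster of type $\ell$ has $m_\ell$ points, placed as follows.

- If $d\ge4$, choose a centre uniformly in $B(x_0,\rho)$. Place the points independently and uniformly within distance $h_{m_\ell^2}/2$ of it.
- If $d\le3$, fix $\kappa$ with $2/(d+4)<\kappa<1/d$, which is possible precisely because $d<4$. Place the points independently and uniformly in $B(x_0,m_\ell^{-\kappa})$.

The intensity $\lambda^\circ$ of $N^\circ$ is at most $C\sum_\ell\ell/m_\ell$ in the first case and $C\sum_\ell\ell m_\ell^{\kappa d-1}$ in the second. Let $m_\ell$ be so large that all clusters lie in $K$ and
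$$\sum_\ell p_\ell\le1,\qquad\lambda^\circ\le\lambda_0,\qquad\psi(x)\le2^{-\ell}\ell^{-1}\varphi(x)\ \text{ for }x\ge m_\ell.\tag{4}$$
Finally let $N=N^\circ+\Pi$, where $\Pi$ is an independent Poisson process with intensity $\lambda-\lambda^\circ$. Then $N$ is simple and has intensity $\lambda$.

For $d\le3$ we may take $\psi(x)=x^2$. The process then satisfies (C1) and its MISE has the usual expansion, but we shall see that (C2′) fails. So the second series cannot be omitted from Theorem 1.

## §5. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $j$ or $h$. We use two known inequalities.

**Lemma 4** Let $Z_1,\ldots,Z_n$ be independent centred random elements of a separable Banach space. Put $S_l=\sum_{i\le l}Z_i$ and $\Lambda=\sup_f\sum_i\mathsf Ef(Z_i)^2$, where $f$ ranges over the dual unit ball. For $t>0$,
$$\mathsf P\Big(\max_{l\le n}\|S_l\|\ge2\mathsf E\|S_n\|+t\Big)\le\exp\Big(-\frac{t^2}{3\Lambda}\Big)+\frac C{t^4}\sum_i\mathsf E\|Z_i\|^4.\tag{5}$$
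If $\|Z_i\|\le u$ for all $i$, then
$$\mathsf P\big(\big|\|S_n\|-\mathsf E\|S_n\|\big|\ge t\big)\le2\exp\Big(-\frac{ct^2}{\Lambda+u\mathsf E\|S_n\|+ut}\Big).\tag{6}$$
The constants are universal.

Inequality (5) is from [9] (Theorem 4 of the arXiv version), and (6) is Talagrand's inequality in the form of [12]. For identically distributed summands, $\Lambda$ can be computed over any norming set of functionals, because $\Lambda=n\sup_{\mathsf E\xi^2\le1}\|\mathsf E\xi Z_1\|^2$.

For finite positive measures $\mu,\nu$ on $R^d$, define
$$X_h\mu=h^{d/2}k_h*\mu,\qquad U_h\mu(s)=h^{-d/2}\mu(B(s,h)),\qquad Q_h(\mu,\nu)=(\mu\otimes\nu)\{|x-y|\le h\},$$
and $Q_h(\mu)=Q_h(\mu,\mu)$. The next lemma compares the signed kernel with local counts.

**Lemma 5** Assume (A2).

(a) $Q_{th}(\mu,\nu)\le Ct^d[Q_h(\mu)Q_h(\nu)]^{1/2}$ for $t\ge1$.

(b) $\|X_h\mu\|^2+\|U_h\mu\|^2\le CQ_h(\mu)$ and $Q_h(\mu,\nu)\le C\langle U_h\mu,U_h\nu\rangle$.

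(c) Fix $A\ge1$. If $h\le Aa$ and $\|g\|\le1$, there is $\widetilde g\ge0$ with $\|\widetilde g\|\le1$ such that, for all $\mu$,
$$|\langle g,X_h\mu\rangle|+|\langle g,U_h\mu\rangle|\le C\langle\widetilde g,U_a\mu\rangle.$$

(d) Fix a compact set $K_0$ in the interior of $W$. For all small $h$ and all $\|g\|\le1$, there is $f$ vanishing off $W$, with $\|f\|\le1$, such that, for all $\mu$,
$$|\langle g,U_h(\mu|_{K_0})\rangle|\le C\langle f,X_h\mu\rangle+e^{-c/h}\mu(R^d).$$

**Proof** (a) Tile $R^d$ by cubes $I$ of diameter $h$. Then $\sum_I\mu(I)^2\le Q_h(\mu)$, and each cube is within distance $th$ of at most $Ct^d$ cubes. Apply the Cauchy–Schwarz inequality.

(b) With $\bar k(z)=\int k(u)k(u+z)\mathrm du$,
$$\langle X_h\mu,X_h\nu\rangle=\iint\bar k\Big(\frac{x-y}h\Big)\mu(\mathrm dx)\nu(\mathrm dy).\tag{7}$$
The function $\bar k$ is bounded and vanishes outside $B(0,2r)$, so (a) applies. The operator $U_h$ corresponds to the kernel $1_{B(0,1)}$, whose $\bar k$ is also nonnegative and bounded away from zero on $B(0,1)$.

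(c) By the triangle inequality it suffices to consider $\mu=\delta_x$. The left side is then at most $C(\int_{B(x,rAa)}g^2)^{1/2}$. Put $g_0(s)=(a^{-d}\int_{B(s,(rA+1)a)}g^2)^{1/2}$. Then $\|g_0\|\le C$ and
$$\langle g_0,U_a\delta_x\rangle=a^{-d/2}\int_{B(x,a)}g_0\ge c\Big(\int_{B(x,rAa)}g^2\Big)^{1/2}.$$
Take $\widetilde g=g_0/C$.

(d) We may assume that $g\ge0$ and that $g$ vanishes at distance more than $h$ from $K_0$. Choose $0<\omega\le1$ with $(e^{\omega r}-1)\int|k|\le1/2$, and put
$$G(s)=2e\,h^{-d}\int g(t)e^{-\omega|s-t|/h}\mathrm dt.$$
Young's inequality gives $\|G\|\le C$. For $|u|\le r$ we have $|G(x+hu)-G(x)|\le(e^{\omega r}-1)G(x)$. Hence
$$\langle G,X_h\delta_x\rangle=h^{d/2}\int k(u)G(x+hu)\mathrm du\ge\tfrac12h^{d/2}G(x)\ge\langle g,U_h\delta_x\rangle\ge0,$$
and so $\langle G,X_h\mu\rangle\ge\langle g,U_h(\mu|_{K_0})\rangle$. Off $W$ we have $G\le Ch^{-d}e^{-2c/h}$, while $\int|X_h\mu|\le Ch^{d/2}\mu(R^d)$. Take $f=G1_W/C$. □

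We now fix notation. Given a region $W$, choose a compact $K\subset D$ whose interior contains $\overline W$. For small $h$, only points in $K$ affect the estimator on $W$. We therefore restrict $N$ and $\lambda$ to $K$, and write $M=N(K)$ and $\sigma_j=\sigma_j(K)$. Put
$$Y_n(h)=n^{-1/2}\sum_{i\le n}(X_hN_i-\mathsf EX_hN),\qquad\beta_n(h)=(nh^d)^{1/2}b_h1_W.$$
Then
$$nh^d\,\mathrm{ISE}_n(h)=\|Y_n(h)+\beta_n(h)\|_W^2,\qquad nh^dR_n(h)=V_W+\|\beta_n(h)\|^2.\tag{8}$$

Define
$$T=T_K=\min\{n\ge1:Q_{h_n}(N)\le n\}.$$
Since $h_n$ is nonincreasing, $\{T\le n\}=\{Q_{h_n}(N)\le n\}$. Thus (C1) says that $\mathsf ET_K<\infty$ for all $K$. Also $M\le T\le\max(1,M^2)$, and
$$Q_{h_n}(N)\le T\ \text{ if }T\le n,\qquad Q_{h_n}(N)\le C(h_n/h_T)^dT\le CT^2/n\ \text{ if }T>n,\tag{9}$$
by Lemma 5(a) and (A3). Put $\gamma_j=2^{-j}\mathsf E\min(T,2^j)^2$. If $\mathsf ET<\infty$, then for fixed $A$,
$$\sum_j\gamma_j\le4\mathsf ET<\infty,\qquad\sup_{h\le Ah_n}\sqrt n\,\mathsf E[Q_h(N)^{1/2};T>n]\le C\mathsf E[T;T>n]\to0.\tag{10}$$

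The Campbell theorem, Young's inequality and the continuity of translation in $L^1$ give
$$\mathsf E\sum_{x\in N}|\langle g,X_h\delta_x\rangle|\le Ch^{d/2}\|g\|,\tag{11}$$
$$\mathsf E\sum_{x\in N}\|X_h\delta_x\|_W^2=\int k^2(u)\int_W\lambda(s-hu)\,\mathrm ds\,\mathrm du\to V_W\quad(h\to0).\tag{12}$$
Because $N$ is simple, the sum in (12) equals $\|X_hN\|_W^2$ for all small $h$, a.s. If $\mathsf EM^2<\infty$, dominated convergence gives $\mathsf E\|X_hN\|_W^2\to V_W$, and then (8) and (11) show that $\mathrm{MISE}_n(h)/R_n(h)\to1$. If only $\mathsf ET<\infty$, the same argument with the bound (9) gives
$$\mathsf E[\|X_{h_n}N\|_W^2;T\le n]\to V_W.\tag{13}$$

Assume that $\mathsf ET<\infty$. For an integer $m$, split $N=N'+N''$ as follows. If $T\le m$ and distinct points of $N$ are more than $1/m$ apart, let $N'$ be the restriction of $N$ to $\{\lambda\le m\}$. Otherwise let $N'=0$. Put $\tau=T1\{N''\ne0\}$. By dominated convergence, $\mathsf E\tau\to0$ as $m\to\infty$.

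The process $N'$ has at most $m$ points, and its intensity satisfies $\lambda'\le\min(\lambda,m)$ and $\int(\lambda-\lambda')\le\mathsf E\tau$. The Cauchy–Schwarz and Young inequalities give
$$\mathsf E\langle g,X_hN'\rangle^2\le m\int\langle g,X_h\delta_x\rangle^2\lambda'(x)\mathrm dx\le Cm^2h^d\|g\|^2,\tag{14}$$
and likewise for $U_h$. With (9) and Lemma 5(b), this yields $\sigma_j\le Cma_j^{d/2}+C(\mathsf E\tau)^{1/2}$. Therefore
$$\mathsf ET<\infty\quad\text{implies}\quad\sigma_j\to0.\tag{15}$$

Write $Y_n=Y_n'+Y_n''$ for the corresponding decomposition. Let $H_n=[n^{-L},Lh_n]$ in part (i) of Theorem 1. In part (iii), let $H_n=\{h_n'\}$ and choose $L$ with $h_n'\le Lh_n$.

**Lemma 6** Under the hypotheses of part (i) or (iii), fix $m$ and put $V'=\|k\|^2\int_W\lambda'$. Then
$$\sup_{h\in H_n}\Big\{\big|\|Y_n'(h)\|_W^2-V'\big|+\frac{|\langle Y_n'(h),\beta_n(h)\rangle|}{1+\|\beta_n(h)\|}\Big\}\to0\quad\text{a.s.}$$

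**Proof** Constants here may depend on $m$. If $2rh<1/m$, the functions $X_h\delta_x$, $x\in N'$, have disjoint supports. So (11) and (12), applied to $N'$, give $\mathsf E\|Y_n'(h)\|_W^2\to V'$ uniformly on $H_n$.

The summands of $Y_n'(h)$ have norm at most $Cn^{-1/2}$. By (6) and (14),
$$\mathsf P\big(\big|\|Y_n'(h)\|_W-\mathsf E\|Y_n'(h)\|_W\big|\ge t\big)\le2\exp\Big(-\frac{ct^2}{h^d+(1+t)n^{-1/2}}\Big).$$
Integration shows that the variance of $\|Y_n'(h)\|_W$ tends to zero uniformly, so its mean tends uniformly to $\sqrt{V'}$. Bernstein's inequality and (14) give a tail bound of the same form for $\langle Y_n'(h),\beta_n(h)\rangle/(1+\|\beta_n(h)\|)$. For fixed $t$, these bounds decay faster than every power of $n$, by (A3). The Borel–Cantelli lemma thus proves the claim on deterministic subsets of $H_n$ of polynomial size. This settles case (iii).

Under (A4), mollifications of $k$ have gradients bounded in $L^1$. Hence $\int|k(tx)-k(x)|\mathrm dx\le C|t-1|$ for $1/2\le t\le2$. As $k$ is bounded, it follows that for $1/2\le h/h'\le2$,
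$$\|Y_n'(h)-Y_n'(h')\|+\|\beta_n(h)-\beta_n(h')\|\le C\sqrt n\,|\ln(h/h')|^{1/2}.$$
A grid of mesh $n^{-2}$ in $\ln h$ has $O(n^2\ln n)$ points and leaves an error $O(n^{-1/2})$. Since $\beta\mapsto\beta/(1+\|\beta\|)$ is Lipschitz, case (i) follows. □

**Lemma 7** Under the hypotheses of part (i) or (iii), let $\varepsilon>0$ satisfy $\sum_j\exp(-\varepsilon/\sigma_j^2)<\infty$. Then, with $C$ independent of $m$ and $\varepsilon$,
$$\limsup_n\sup_{h\in H_n}\|Y_n''(h)\|\le C[(\mathsf E\tau)^{1/4}+\varepsilon^{1/2}]\quad\text{a.s.}$$

**Proof** Let $n=2^j$ and $\bar h=2La_j$. Put $I_j=[n^{-L},\bar h]$ in case (i), and $I_j=\{h_l':n/2<l\le n\}$ in case (iii). By (A3), $H_l\subset I_j\subset(0,\bar h]$ for $n/2<l\le n$.

Let $T_i,\tau_i$ be the values of $T,\tau$ for $N_i$, and put $\mu_i=N_i''1\{T_i\le n\}$. By (9), $Q_{a_j}(\mu_i)\le\tau_i1\{T_i\le n\}$. Since $\mathsf ET<\infty$, we have $\max_{i\le n}T_i\le n$ eventually, a.s. By (10), $\sqrt n\|\mathsf EX_hN''-\mathsf EX_h\mu_1\|\to0$ uniformly on $I_j$. It therefore suffices to bound $n^{-1/2}S_j^*$, where
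$$S_j^*=\max_{l\le n}\sup_{h\in I_j}\Big\|\sum_{i\le l}(X_h\mu_i-\mathsf EX_h\mu_i)\Big\|.$$

We first estimate the mean of the full sum. For independent random signs $\eta_i$,
$$\Big\|\sum_{i\le n}\eta_iX_h\mu_i\Big\|^2\le C\sum_{i\le n}\tau_i+2|\zeta(h)|,\qquad\zeta(h)=\sum_{i<l}\eta_i\eta_lG_{il}(h),$$
where $G_{il}(h)=\langle X_h\mu_i,X_h\mu_l\rangle$. Put $q_{il}=Q_{2r\bar h}(\mu_i,\mu_l)$ and $q^2=\sum_{i<l}q_{il}^2$. By (7) and Lemma 5(a), $|G_{il}(h)|\le Cq_{il}$ and $q\le C\sum_i\tau_i$. We use Bonami's inequality [13, Section 3.2]: for $p\ge2$, the $L^p$ norm of a Rademacher chaos of order two is at most $p-1$ times its $L^2$ norm.

*Case (i).* By (A4), $\bar k$ is Lipschitz. Hence $h\mapsto\bar k(z/h)$ has total variation at most $C1\{|z|\le2r\bar h\}$ on $I_j$. The variation $v_{il}(h)$ of $G_{il}$ on $[n^{-L},h]$ is therefore at most $Cq_{il}$. The function $F(h)=\sum_{i<l}q_{il}v_{il}(h)$ is continuous, nondecreasing and at most $Cq^2$, and
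$$\sum_{i<l}[G_{il}(h)-G_{il}(h')]^2\le C|F(h)-F(h')|.$$
So $\zeta$ is a continuous function of $F$, and $\mathsf E_\eta|\zeta(h)-\zeta(h')|^4\le C|F(h)-F(h')|^2$.

Divide the range of $F$ into $2^u$ equal parts. The largest increment of $\zeta$ between consecutive division points has conditional mean at most $C(2^uq^42^{-2u})^{1/4}=Cq2^{-u/4}$. Summing over $u\ge0$ and adding $\mathsf E_\eta|\zeta(\bar h)|\le Cq$ gives $\mathsf E_\eta\sup_{I_j}|\zeta|\le Cq$. Thus $\mathsf E\sup_{I_j}|\zeta|\le Cn\mathsf E\tau$.

*Case (iii).* Here $I_j$ has at most $2^j$ elements, so Bonami's inequality with $p=j+1$ gives $\mathsf E_\eta\max_{I_j}|\zeta|\le Cjq$. By Lemma 5 and conditioning on $\mu_2$,
$$\mathsf Eq_{12}^2\le C\mathsf E\langle U_{2r\bar h}\mu_1,U_{2r\bar h}\mu_2\rangle^2\le C\sigma_j^2\mathsf E\tau.$$
Since $j\sigma_j$ is bounded, $\mathsf E\max_{I_j}|\zeta|\le Cn(\mathsf E\tau)^{1/2}$.

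In both cases, symmetrization and $\mathsf E\tau\le\mathsf ET$ yield
$$\mathsf E\sup_{h\in I_j}\Big\|\sum_{i\le n}(X_h\mu_i-\mathsf EX_h\mu_i)\Big\|\le C\sqrt n\,(\mathsf E\tau)^{1/4}.$$
Now apply (5) in the space of continuous maps $z:I_j\to L^2(R^d)$. The functionals $z\mapsto\langle g,z(h)\rangle$ with $\|g\|\le1$ are norming, so Lemma 5(c) gives $\Lambda\le Cn\sigma_j^2$. The sum of the fourth moments is at most $Cn^2\gamma_j$. Taking $t=C\sqrt{\varepsilon n}$, we obtain
$$\mathsf P\big(S_j^*\ge C\sqrt n\,[(\mathsf E\tau)^{1/4}+\varepsilon^{1/2}]\big)\le\exp(-\varepsilon/\sigma_j^2)+C\gamma_j/\varepsilon^2.$$
The right side is summable in $j$, which proves the lemma. □

**Proof of Theorem 1(i) and (iii)** Omitting the arguments $n$ and $h$, we have
$$\big|\|Y+\beta\|_W^2-V_W-\|\beta\|^2\big|\le\big|\|Y'\|_W^2-V_W\big|+2|\langle Y',\beta\rangle|+\|Y''\|^2+2\|Y''\|(\|Y'\|_W+\|\beta\|).$$
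Divide by $V_W+\|\beta\|^2\ge c(1+\|\beta\|)$. With $\Delta=(\mathsf E\tau)^{1/4}+\varepsilon^{1/2}$, equation (8) and Lemmas 6 and 7 give
$$\limsup_n\sup_{h\in H_n}\Big|\frac{\mathrm{ISE}_n(h)}{R_n(h)}-1\Big|\le C(\mathsf E\tau+\Delta+\Delta^2)\quad\text{a.s.}$$
Under (C2′) this holds for some $\varepsilon$, which gives the $O(1)$ bound. Under (C2), let $m\to\infty$ and $\varepsilon\to0$. Note that $\sigma_j=O(1/j)$ implies (C2).

For the last assertion of (iii), we have $\mathsf EM^2<\infty$, so (C1) holds. If $\|g\|\le1$, the function $f(x)=\langle g,U_h\delta_x\rangle$ satisfies $\|f\|^2\le Ch^d$. Hence
$$\mathsf E\langle g,U_hN\rangle^2=\int_Kf^2\lambda+\int_K\int_Kf(x)f(y)\lambda_2(x,y)\,\mathrm dx\,\mathrm dy\le Ch^d,$$
and $\sigma_j\le Ca_j^{d/2}=o(1/j)$ by (A3). □

**Proof of Theorem 1(ii)** Let $K_0$ be a compact set for which the condition in question fails. Choose a region $W$ whose interior contains $K_0$, and then choose $K$ as above. Put $T_0=T_{K_0}$, so that $T_0\le T$. By (2), $nh_n^dR_n(h_n)$ is bounded. We use Lévy's conditional Borel–Cantelli lemma: adapted events occur infinitely often, a.s. on the set where the sum of their conditional probabilities given the past diverges.

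*Step 1: failure of (C1).* Suppose that $\mathsf ET_0=\infty$. For every positive integer $A$,
$$\sum_n\mathsf P[Q_{K_0}(h_n)>An]\ge\sum_n\mathsf P(T_0>An)=\infty,$$
whereas $\sum_n\mathsf P(M>n)<\infty$. Lemma 5(b) and (d) give
$$Q_{K_0}(h_n)^{1/2}\le C\|X_{h_n}N\|_W+Ce^{-c/h_n}M,$$
and $ne^{-c/h_n}\to0$ by (A3). Thus, for every $t>0$, the numbers $\pi_n=\mathsf P(\|X_{h_n}N\|_W>3t\sqrt n)$ have infinite sum.

Write $nh_n^d\mathrm{ISE}_n(h_n)=\|n^{-1/2}X_{h_n}N_n+F_n\|_W^2$, where $F_n$ depends only on $N_1,\ldots,N_{n-1}$. If $\|F_n\|_W\le2t$, this exceeds $t^2$ with conditional probability at least $\pi_n$. If $\|F_n\|_W>2t$, the conditional probability is at least $\mathsf P(\|k\|M\le t\sqrt n)$, which tends to one. Lévy's lemma gives $\limsup_nnh_n^d\mathrm{ISE}_n(h_n)=\infty$ a.s.

We may now assume (C1). Put $s_j=\sigma_j^2(K_0)$ and suppose that $\sum_j\exp(-\varepsilon/s_j)=\infty$. We shall show that
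$$\limsup_nnh_n^d[\mathrm{ISE}_n(h_n)-R_n(h_n)]\ge c\varepsilon\quad\text{a.s.},\tag{16}$$
with $c$ independent of $\varepsilon$. This gives both remaining assertions.

*Step 2: a direction of large variance.* By (15), $s_j\to0$. Let $J=\{j:s_j\ge\max(\gamma_j^{1/5},1/j)\}$. For $j\notin J$ we have $\exp(-\varepsilon/s_j)\le C\varepsilon^{-5}\gamma_j+e^{-\varepsilon j}$. So the series still diverges over $J$. All limits below are taken along $J$. Write $n=2^j$, $h=a_j$, $s=s_j$, $\beta=\beta_n(h)$ and $t=s^3n$; for large $j$ we have $t\le n$.

Choose $\|g\|\le1$ with $\mathsf E[\langle g,U_h(N|_{K_0})\rangle^2;T_0\le n]\ge s/2$. On $\{T_0\le n\}$ the integrand is at most $CT_0\le C\min(T,n)$. The event $\{T>t\}$ therefore contributes at most $Cn\gamma_j/t\le Cs^2$, and for large $j$,
$$\mathsf E[\langle g,U_h(N|_{K_0})\rangle^2;T\le t]\ge s/4.$$

Take $f$ from Lemma 5(d), and let $\xi$ be $\langle f,X_hN\rangle1\{T\le t\}$ minus its mean. This mean is $O(h^{d/2})$ by (11). Moreover $M\le n$ on $\{T\le t\}$, and both $ne^{-c/h}$ and $h^d$ are $o(s)$ by (A3). Consequently
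$$w:=\mathsf E\xi^2\ge c_1s,\qquad|\xi|\le C\sqrt t,$$
where $c_1>0$ does not depend on $\varepsilon$.

*Step 3: a change of measure.* Put $\delta=(2c_1\varepsilon)^{1/2}$ and $\theta=\pm\delta/(w\sqrt n)$. Then $|\theta\xi|\le C\delta\sqrt s\to0$. For large $j$, let $\widetilde{\mathsf P}$ be the probability measure with density
$$\mathcal L=\prod_{n/2<i\le n}[1+\theta\xi(N_i)]$$
with respect to $\mathsf P$. The replicates remain independent under $\widetilde{\mathsf P}$, and each has a density that is uniformly $1+o(1)$.

Define
$$Z_i=1_WX_hN_i\,1\{T_i\le n\},\qquad\bar Z_i=Z_i-\widetilde{\mathsf E}Z_i,\qquad\widetilde Y=n^{-1/2}\sum_{i\le n}\bar Z_i,\qquad u=\tfrac12\sqrt n\,\theta\,\mathsf E[\xi(N_1)Z_1].$$
By (10) and $n\mathsf P(T>n)\to0$, the difference $1_WY_n(h)-\widetilde Y-u$ tends to zero in $\widetilde{\mathsf P}$-probability.

On $\{T>t\}$ we have $\xi=O(h^{d/2})$. So (11) gives
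$$\langle f,u\rangle=\tfrac12\sqrt n\,\theta\,[w+O(h^d)]=\pm\tfrac12\delta\,[1+o(1)].$$
Choose the sign of $\theta$ so that $\langle u,\beta\rangle\ge0$. For large $j$,
$$\|\beta+u\|^2\ge\|\beta\|^2+\delta^2/5.\tag{17}$$

By Lemma 5(c), $\widetilde{\mathsf E}\langle z,\bar Z_i\rangle^2\le C\sigma_j^2\|z\|^2$ for deterministic $z$, and $\sigma_j\to0$ by (15). Hence $\langle\widetilde Y,\beta+u\rangle=o_{\widetilde{\mathsf P}}(1)\|\beta+u\|$. The variables $\langle\bar Z_i,\bar Z_l\rangle$, $i<l$, are orthogonal, so also
$$\widetilde{\mathsf E}\Big(\frac1n\sum_{i\ne l}\langle\bar Z_i,\bar Z_l\rangle\Big)^2\le C\sigma_j^2\,\mathsf ET\to0.$$
The variables $\|\bar Z_i\|^2\le CT_i$ form a uniformly integrable array. Their means tend uniformly to $V_W$, by (11) and (13). The weak law of large numbers now gives $\|\widetilde Y\|^2\to V_W$ in $\widetilde{\mathsf P}$-probability. Therefore
$$nh^d\mathrm{ISE}_n(h)=V_W+\|\beta+u\|^2+o_{\widetilde{\mathsf P}}(1)(1+\|\beta+u\|^2).$$
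Since $\|\beta\|$ is bounded, (17) shows that
$$\widetilde{\mathsf P}(A_j)\to1,\qquad A_j=\{nh^d[\mathrm{ISE}_n(h)-R_n(h)]\ge\delta^2/6\}.$$

*Step 4: return to $\mathsf P$.* Let $\mathcal F_j=\sigma(N_i:i\le2^j)$ and $E_j=\{\widetilde{\mathsf P}(A_j\mid\mathcal F_{j-1})\ge1/2\}$. The two measures agree on $\mathcal F_{j-1}$, so $\mathsf P(E_j)\to1$. The density $\mathcal L$ is independent of $\mathcal F_{j-1}$, and
$$\mathsf E\mathcal L^2=(1+\theta^2w)^{n/2}\le\exp[\delta^2/(2w)]\le\exp(\varepsilon/s_j).$$
The conditional Cauchy–Schwarz inequality gives
$$\mathsf P(A_j\mid\mathcal F_{j-1})\ge\tfrac14\exp(-\varepsilon/s_j)1_{E_j}.$$

The sum of the right side over large $j\in J$ diverges a.s. Otherwise it would be bounded on some event $E$ of positive probability, giving $\sum_{j\in J}\exp(-\varepsilon/s_j)\mathsf P(E\cap E_j)<\infty$. This contradicts $\mathsf P(E\cap E_j)\to\mathsf P(E)$. By Lévy's lemma, $A_j$ occurs infinitely often a.s. This proves (16) with $c=c_1/3$. □

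**Proof of Theorem 2** Taylor's formula gives $\|b_h\|_W^2=h^4[B_W+o(1)]$. So (2) holds, and the equivalence follows from Theorem 1. We shall use the fact that (C2) holds if $\sum_j\sigma_j^q(K)<\infty$ for some $q>0$ and all $K$.

(i) Fix $K$. Since $T\le\max(1,M^2)$, condition (C1) holds. Let $n=2^j$. We have $\langle g,U_hN\rangle^2\le M\sum_{y\in N}\langle g,U_h\delta_y\rangle^2$, and $\lambda$ is bounded on $K$. Splitting at $M=x$ therefore gives, for every $x>0$,
$$\sigma_j^2\le Cxa_j^d+C\mathsf E[\min(M^2,n);M>x].\tag{18}$$

If $d\le3$, take $x=a_j^{-d/2}$. Then $\ln\ln x\sim\ln j$, and $\mathsf E\varphi(M)<\infty$ gives $\sigma_j^2=o(1/\ln j)$. This implies (C2).

If $d\ge4$, then $a_j^d\le Cn^{-1/2}$. Put $\chi_j=n^{-1/2}\mathsf E\min(M,\sqrt n)^3$, so that $\sum_j\chi_j\le C\mathsf EM^2$. We may assume $\chi_j>0$. For large $j$, the value $x=(n\chi_j)^{1/2}$ is at most $\sqrt n$, and (18) gives
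$$\sigma_j^2\le Cx/\sqrt n+C\sqrt n\,\chi_j/x\le C\chi_j^{1/2}.$$
Thus $\sum_j\sigma_j^4<\infty$, and (C2) holds.

(ii) Take the process $N=N^\circ+\Pi$ and the ball $K$ from Section 4. Since $\varphi(x+y)\le C[\varphi(x)+\varphi(y)]$, condition (4) gives, for every compact $K'\subset D$,
$$\mathsf E\psi(N(K'))\le\mathsf E\psi(\Pi(K'))+\sum_\ell p_\ell2^{-\ell}\ell^{-1}\mathsf E\varphi(m_\ell+\Pi(K'))<\infty.$$

If $d\ge4$, a cluster of type $\ell$ forces $T_K\ge m_\ell^2$. Hence $\mathsf ET_K\ge\sum_\ell p_\ell m_\ell^2=\infty$, and (C1) fails.

If $d\le3$, let $\ell$ be large and consider the indices $j$ with $2^j\ge4m_\ell^2$ and $a_j\ge2m_\ell^{-\kappa}$. There are at least $c\ln m_\ell$ of them, because $\kappa(d+4)>2$. For such $j$, let $g$ be the indicator of $B(x_0,a_j/2)$, normalized in $L^2$. With probability at least $p_\ell/2$, a cluster of type $\ell$ occurs and $\Pi(K)\le m_\ell$. On that event, $Q_K(a_j)\le2^j$ and $\langle g,U_{a_j}(N|_K)\rangle\ge cm_\ell$. So $\sigma_j^2(K)\ge c\ell/\ln\ln m_\ell$, and
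$$\sum_j\exp[-\varepsilon/\sigma_j^2(K)]\ge c(\ln m_\ell)^{1-\varepsilon/(c\ell)}\to\infty\quad(\ell\to\infty)$$
for every $\varepsilon>0$. Hence (C2′) fails. In both cases Theorem 1(ii) applies.

(iii) Put $p=(d+4)/(d+2)$, so that $h_n^d=c_0^dn^{1-2/p}$. Lemma 5(a), with $h=h_T$ and $th=\max(h_1,\operatorname{diam}K)$, gives $M^2\le Ch_T^{-d}T\le CT^{2/p}$. So (C1) implies $\mathsf EM^p<\infty$.

Conversely, let $N$ be mixed Poisson with these moments finite. Jensen's inequality gives $\mathsf E\Theta^p<\infty$. Put $e_n=\mathsf E\min(1,\Theta^2n^{-2/p})$. Since $p<2$, both $\sum_ne_n$ and $\sum_j2^je_{2^j}$ are at most $C\mathsf E\Theta^p$. From $\mathsf E[Q_K(h_n)-M\mid\Theta]\le C\Theta^2h_n^d$ we get
$$\mathsf P[Q_K(h_n)>n]\le\mathsf P(M>n/2)+Ce_n,$$
which proves (C1).

Also $\mathsf E[\langle g,U_hN\rangle^2\mid\Theta]\le Ch^d(\Theta+\Theta^2)$ for $\|g\|\le1$. With $n=2^j$, splitting at $\Theta=n^{1/p}$ gives
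$$\sigma_j^2\le Ca_j^d\,\mathsf E[\Theta+\Theta^2;\Theta\le n^{1/p}]+Cn\mathsf P(\Theta>n^{1/p})\le Ca_j^d+Cne_n.$$
Thus $\sum_j\sigma_j^2<\infty$, and (C2) holds. □

**Proof of Corollary 3** The first assertion follows from (1) with $L>\max(2,c/c_0)$. If $B_W>0$, then (1) shows that, a.s. and uniformly over $h=xn^{-1/(d+4)}\in[n^{-L},Lh_n]$,
$$n^{4/(d+4)}\mathrm{ISE}_n(h)=[1+o(1)](B_Wx^4+V_Wx^{-d}).$$
The last factor has its unique minimum at $c_*$ and tends to infinity at $0$ and $\infty$. The second assertion follows. □

## §6. Conclusions

Under (A1)–(A4) and without oversmoothing, the ISE of the replicated kernel estimator almost surely follows the bias–variance formula on all interior regions exactly when (C1) and (C2) hold. For $C^2$ intensities and kernels with zero first moments, this gives the rate $n^{-4/(d+4)}$ with its exact constant, also for data-driven bandwidths. A finite second moment of the counts guarantees this limit for all simple processes if and only if $d\ge4$.

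Regions that reach the boundary of $D$, and necessary conditions for oversmoothing bandwidths, are not treated here. Nor do we prove that the cross-validation rules of [3] satisfy the hypothesis of Corollary 3.
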